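\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{pro}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Half-circle synchronization and semistability in the symmetric
Kuramoto model:\\ a proof by comparing two trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oscillators with unequal natural frequencies can lock when their coupling is
strong enough. Krishnan, Mahindrakar and Hiremath studied this for finite
Kuramoto networks with symmetric nonnegative gains and a connected graph. We
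give a short proof of their main result: equilibria whose phase differences
are all smaller than $\pi/2$ are semistable and, under their condition on the
gains, phases that start in an arc of length $\pi-\delta$ converge to such an
equilibrium. The proof compares the given trajectory with the one whose initial
phases are all equal. A single inequality then yields the equilibrium,
exponential convergence and stability. No estimate of entry into a
quarter-circle is needed, nor any analysis of the frequency dynamics, LaSalle
argument or nontangency test. The original gain condition excludes incomplete
graphs on four or more nodes. The same comparison covers every connected graph
under an explicit condition on its cuts.
\end{abstract}

\section{Introduction}
The Kuramoto model describes a competition between the natural frequencies of a
group of oscillators, which pull the phases apart, and a sinusoidal coupling,
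which draws them together. For a given network one would like to know which
gains and initial phases lead to a locked state, and whether that state
survives small disturbances. The coupling is monotone only while the phase
differences stay below $\pi/2$, so initial phases that spread over most of a
half-circle call for an additional argument.

Several such arguments are available. In \cite{Chopra}, the authors prove
exponential frequency synchronization for strong all-to-all coupling. The
simplest treatments of the half-circle known to us that also locate the limit
are those of \cite{DB} and \cite{Choi}, and they have two stages. A
differential inequality for the nonsmooth phase diameter first brings the
phases into a quarter-circle in finite time. A separate argument then gives
convergence; in \cite{DB} the model is differentiated and the frequencies are
treated as a time-varying consensus system. In \cite{Gushchin}, the authors
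combine an invariant set with LaSalle's principle. This gives approach to the
set of equilibria, but does not identify a limit or show that it is stable. In
\cite{HLX}, convergence on symmetric connected networks is obtained from the
\L ojasiewicz inequality. In \cite{ZZ}, the two-stage scheme is extended to
strongly coupled directed networks with a spanning tree, using a hierarchy of
weighted diameters.

When phase differences and frequency differences are both taken as states, the
equilibria are not isolated and none of them is asymptotically stable. The
appropriate notion is then semistability \cite{BB}. This is the viewpoint of
Krishnan, Mahindrakar and Hiremath \cite{KMH}. They use direction cones and a
nontangency test for semistability, and a nonsmooth Lyapunov function for
attraction from the half-circle.

We prove the result of \cite{KMH} in one stage, for symmetric nonnegative gains
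and a connected graph. Two trajectories approach each other exponentially as
long as the \emph{sum} of their phase diameters is bounded by a constant less
than $\pi$. Since $\sin(\pi-\delta)=\sin\delta$, the strict gain condition
that traps the given trajectory in an arc of length $\pi-\delta$ also traps the
trajectory with equal initial phases in an arc shorter than $\delta$. The two
can therefore be compared from time zero. Shifting one of them in time produces
the equilibrium, and the same inequality proves semistability.

The ingredients have precedents. The boundary computation in
Lemma~\ref{lem:inv} is the standard one \cite{Chopra,DB}, and pairwise gain
conditions are discussed in the preprint version of \cite{DB}. Contraction
between two solutions is proved in \cite{Choi,Carrillo}. In \cite{Carrillo} it
rests on the same bound on the sum of the diameters, obtained after both
solutions have entered a quarter-circle. Sector bounds around a given
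equilibrium are used in \cite{VT,ZH}, and comparison with a time shift is a
familiar device for contracting systems (see \cite{LS} for that theory). Our
contribution is the pairing of a wide trajectory with a narrow one, which makes
the first stage unnecessary, and its use with the invariant polytope of
Section~\ref{sec:cut}.

Section~\ref{sec:model} sets up the model and states the claims of \cite{KMH},
including two points at which their wording needs interpretation.
Section~\ref{sec:two} shows the idea for two oscillators, and
Section~\ref{sec:N} contains the proof. An example and conclusions follow in
Sections~\ref{sec:ex} and~\ref{sec:con}.

\subsection{Notations and preliminaries}
We use the Euclidean inner product and norm on $\R^N$, where $N\ge2$, and write
\[
Z=\Big\{z\in\R^N:\sum_i z_i=0\Big\},\qquad
D(z)=\max_{i,j}(z_i-z_j),\qquad
\cP_r=\{z\in Z:D(z)\le r\}.
\]
The diameter $D$ is a norm on $Z$, so $\cP_r$ is compact and convex. Balls and
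interiors are taken in $Z$. We put $\sinc x=(\sin x)/x$ and $\sinc0=1$.

\subsection{Background on semistability and invariance}
\begin{definition}[\cite{BB,KMH}]
An equilibrium is \emph{semistable} if all solutions starting in some
neighbourhood of it converge, and their limits are Lyapunov stable equilibria.
\end{definition}

Invariance will be checked by the following \emph{boundary test}. Let $\cC$ be
defined by finitely many smooth inequalities $h_k\le0$. Suppose that at each
point of $\cC$, every $h_k$ that vanishes there has a negative derivative along
the vector field. Then $\cC$ is positively invariant. Indeed, a solution that
is in $\cC$ at some time stays there a little longer, and $\cC$ is closed, so
there is no first exit time.

\section{Kuramoto model}\label{sec:model}
Consider
\begin{equation}\label{eq:orig}
\dot\theta_i=\omega_i-\sum_{j\ne i}a_{ij}\sin(\theta_i-\theta_j),
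\qquad a_{ij}=a_{ji}=K_{ij}/N\ge0 .
\end{equation}
Throughout, the graph formed by the pairs with $a_{ij}>0$ is connected. Hence
\[
\lambda=\min_{z\in Z,\ \|z\|=1}\ \sum_{i<j}a_{ij}(z_i-z_j)^2>0 .
\]
We represent phases by real numbers, so that phases in an arc of length $r<\pi$
satisfy $D(\theta)\le r$. The mean phase moves at the mean natural frequency
$\bar\omega$. Subtracting the means from $\theta$ and $\omega$ gives
\begin{equation}\label{eq:sys}
\dot\theta=\omega-g(\theta),\qquad
g_i(\theta)=\sum_{j\ne i}a_{ij}\sin(\theta_i-\theta_j),\qquad
\theta,\omega\in Z .
\end{equation}
The map $g:Z\to Z$ is smooth and globally Lipschitz, so solutions are unique
and exist for all time. If a solution of \eqref{eq:sys} converges to an
equilibrium, then all frequencies in \eqref{eq:orig} converge to $\bar\omega$.

Let $B$ be an oriented incidence matrix of the complete graph. The states used
in \cite{KMH} are $X=B^\top\theta$ and $V=B^\top\dot\theta$, which satisfy
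\begin{equation}\label{eq:XV}
\dot X=V,\qquad \dot V=-B^\top B\diag(a_{ij})\diag(\cos X)\,V,\qquad
X,V\in\Col(B^\top).
\end{equation}
Since $B^\top$ is an isomorphism from $Z$ onto $\Col(B^\top)$, the map
\[
(\theta,\omega)\longmapsto\big(B^\top\theta,\ B^\top(\omega-g(\theta))\big)
\]
is a homeomorphism from $Z\times Z$ onto the state space of \eqref{eq:XV}. It
carries the solutions of \eqref{eq:sys}, with $\dot\omega=0$, onto those of
\eqref{eq:XV}. We may therefore study stability in the coordinates
$(\theta,\omega)$, provided that both are perturbed. The equilibria of interest
are
\[
\cE_s=\{(\theta,\omega):\ \omega=g(\theta),\ D(\theta)<\pi/2\}.
\]

Let $\cH=\{\theta\in Z:D(\theta)<\pi/2\}$, regarded for given $\omega$ as a set
of states of \eqref{eq:XV}. Put
\[
\mu_{ij}=2a_{ij}+\sum_{k\ne i,j}\min(a_{ik},a_{jk}),\qquad
\Delta=\max_{k<l}a_{kl}-\min_{k<l}a_{kl}.
\]
In this notation the result of \cite{KMH} consists of four claims.
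\begin{enumerate}
\item[(R1)] The set $\cH$ is positively invariant if
\begin{equation}\label{eq:face}
|\omega_i-\omega_j|\le\mu_{ij}\qquad\text{for all }i\ne j,
\end{equation}
and in particular if $K_{ij}\ge\frac N2|\omega_i-\omega_j|$ for all $i\ne j$
\cite[Lemma 4.2]{KMH}.
\item[(R2)] The points of $\cE_s$ are semistable relative to $\cH$
\cite[Proposition 4.1]{KMH}.
\item[(R3)] Let $0<\delta<\pi/2$. Suppose that each nonzero $a_{kl}$ is at
least $(N-2)\Delta/2$, and that
\begin{equation}\label{eq:KMH}
\sin\delta\sum_{k<l,\ a_{kl}>0}\big(2a_{kl}-(N-2)\Delta\big)
>\sum_{k<l}|\omega_k-\omega_l|+\sum_{k<l,\ a_{kl}=0}(N-2)\Delta .
\end{equation}
Then $\cH$ attracts a compact, connected, positively invariant set
$\cN\supseteq\cH$ on which all phase differences lie in
$(-\pi+\delta,\pi-\delta]$. From $\cN$, all frequencies converge to
$\bar\omega$ \cite[Proposition 4.2, Lemma 4.4]{KMH}.
\item[(R4)] For any connected graph and any natural frequencies, suitable gains
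give synchronization from these initial phases \cite[end of Section IV]{KMH}.
\end{enumerate}

\begin{remark}\label{rem:H}
The definition of $\cH$ in \cite{KMH} includes the inequalities
\begin{equation}\label{eq:side}
|\omega_i-\omega_j|\le2a_{ij}+\sum_{k\ne i,j}
\big(a_{ik}\sin|\theta_i-\theta_k|+a_{jk}\sin|\theta_k-\theta_j|\big).
\end{equation}
The proof there uses them as a hypothesis on the faces
$\theta_i-\theta_j=\pm\pi/2$, and we read them in that way. Placing each
$\theta_k$ at $\theta_i$ or at $\theta_j$ then gives \eqref{eq:face}. If
\eqref{eq:side} is instead read as a constraint on the current state,
invariance is false. For $a_{12}=0$, $a_{13}=a_{23}=1$ and
$\omega=(\frac12,-\frac12,0)$, there is a solution $\theta=(s,-s,0)$ with
$\dot s=\frac12-\sin s$ and $s(0)=-\pi/6$. It satisfies \eqref{eq:side}
initially and violates it immediately afterwards. Every point of $\cE_s$
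satisfies \eqref{eq:side} by the triangle inequality, so limits in $\cE_s$
belong to $\cH$ under either reading.
\end{remark}

\begin{remark}
The minimum in $\Delta$ includes zero gains, as does the gain vector of
\cite{KMH}. Otherwise (R3) would be false. With the gains of
Remark~\ref{rem:H}, $\omega=(1.1,-0.55,-0.55)$ and $\delta=\pi/3$, condition
\eqref{eq:KMH} would hold with $\Delta=0$, although
$\dot\theta_1\ge0.1>\bar\omega$ at all times.
\end{remark}

\section{The two-oscillator model}\label{sec:two}
For $N=2$, the difference $x=\theta_1-\theta_2$ satisfies $\dot x=w-K\sin x$,
where $w=\omega_1-\omega_2$ and $K=K_{12}$. If $|w|\le K$, the right side has a
zero in every period. Each solution is then monotone and bounded, and so
converges, which is the global statement \cite[Proposition 3.2]{KMH}.

The argument that extends to networks is a different one. Two solutions $x$ and
$y$ satisfy
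\[
\frac{d}{dt}(x-y)=-2K\cos\frac{x+y}{2}\,\sin\frac{x-y}{2}.
\]
Suppose that $|w|<K\sin\beta$, where $0<\beta<\delta\le\pi/2$. Then the bounds
$|x|\le\pi-\delta$ and $|y|\le\beta$ persist in time. The cosine is evaluated
at the midpoint of $x$ and $y$, so it stays positive even when $\cos x$ is
negative. Thus $|x-y|$ decays from the start.

\section{$N$-oscillator network}\label{sec:N}
We begin with the inequality on which the proof rests. For $0<\rho<\pi$, put
$c_\rho=\lambda\sinc\rho>0$.

\begin{lemma}\label{lem:mono}
If $\theta,\phi\in Z$ and $D(\theta)+D(\phi)\le\rho$, where $0<\rho<\pi$, then
\[
\langle\theta-\phi,\ g(\theta)-g(\phi)\rangle\ge c_\rho\|\theta-\phi\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Write $x_{ij}=\theta_i-\theta_j$ and $y_{ij}=\phi_i-\phi_j$. By symmetry of the
gains,
\begin{equation}\label{eq:id}
\langle\theta-\phi,\ g(\theta)-g(\phi)\rangle
=\sum_{i<j}a_{ij}(x_{ij}-y_{ij})(\sin x_{ij}-\sin y_{ij}).
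\end{equation}
In each term $|x\pm y|\le\rho$. Both $\cos$ and $\sinc$ are even, and are
positive and decreasing on $[0,\pi/2)$. Hence
\[
(x-y)(\sin x-\sin y)=(x-y)^2\cos\frac{x+y}2\,\sinc\frac{x-y}2
\ge(x-y)^2\cos\frac\rho2\,\sinc\frac\rho2=(x-y)^2\sinc\rho .
\]
Now sum and apply the definition of $\lambda$ to $\theta-\phi$.
\end{IEEEproof}

The next lemma turns bounds on two diameters into convergence. It does not
assume that an equilibrium exists.

\begin{lemma}\label{lem:pair}
Let $\theta$ and $\phi$ solve \eqref{eq:sys} with the same $\omega$. Suppose
that $D(\theta(t))\le\alpha$ and $D(\phi(t))\le\beta$ for all $t\ge0$, where
$0<\alpha+\beta<\pi$. Then $\phi$ converges to an equilibrium
$\theta^*\in\cP_\beta$ and, with $c=c_{\alpha+\beta}$,
\begin{equation}\label{eq:rate}
\|\theta(t)-\theta^*\|\le e^{-ct}\|\theta(0)-\theta^*\|\qquad(t\ge0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
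For $s\ge0$, the shift $\phi(\cdot+s)$ is also a solution in $\cP_\beta$. By
Lemma~\ref{lem:mono}, $W(t)=\|\theta(t)-\phi(t+s)\|^2$ satisfies
$\dot W\le-2cW$. Thus
\begin{equation}\label{eq:shift}
\|\theta(t)-\phi(t+s)\|\le e^{-ct}\|\theta(0)-\phi(s)\|\qquad(s,t\ge0).
\end{equation}
Since $\phi$ is bounded, the whole tail $\phi([t,\infty))$ lies in a ball whose
radius tends to zero as $t\to\infty$. So $\phi$ has a limit
$\theta^*\in\cP_\beta$. Its velocity tends to $\omega-g(\theta^*)$, which must
vanish because $\phi$ is bounded. Letting $s\to\infty$ in \eqref{eq:shift}
gives \eqref{eq:rate}.
\end{IEEEproof}

All that remains is to find invariant sets to which Lemma~\ref{lem:pair}
applies.

\subsection{Semistability}
For (R2), a small ball is enough. We prove the claim in the whole state space,
which includes the version relative to $\cH$.

\begin{pro}\label{pro:semi}
For symmetric nonnegative gains with a connected graph, each point of $\cE_s$
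is a semistable equilibrium of \eqref{eq:XV}.
\end{pro}
\begin{IEEEproof}
Let $(\theta^*,\omega^*)\in\cE_s$. Choose $\alpha$ with
$D(\theta^*)<\alpha<\pi/2$, and put $c=c_{2\alpha}$. Let $\varepsilon>0$ be so
small that the ball $\|\theta-\theta^*\|\le\varepsilon$ lies in $\cP_\alpha$.
If $\|\omega-\omega^*\|<c\varepsilon$, then on the boundary of this ball
Lemma~\ref{lem:mono} gives
\[
\frac12\frac d{dt}\|\theta-\theta^*\|^2
=\langle\theta-\theta^*,\omega-\omega^*\rangle
-\langle\theta-\theta^*,g(\theta)-g(\theta^*)\rangle
\le\varepsilon\|\omega-\omega^*\|-c\varepsilon^2<0 .
\]
The neighbourhoods
$\{\|\theta-\theta^*\|\le\varepsilon,\ \|\omega-\omega^*\|<c\varepsilon\}$ are
therefore positively invariant. They are arbitrarily small, so every point of
$\cE_s$ is Lyapunov stable. By Lemma~\ref{lem:pair} with $\phi=\theta$ and
$\beta=\alpha$, each solution in such a neighbourhood converges to an
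equilibrium of diameter at most $\alpha$. This limit belongs to $\cE_s$, and so
is Lyapunov stable.
\end{IEEEproof}

\subsection{Invariance and synchronization}
For (R1) and (R3) we use the sets $\cP_r$. The case $r=\pi/2$ of the following
lemma is (R1).

\begin{lemma}\label{lem:inv}
Let $0<r<\pi$. If $|\omega_i-\omega_j|\le\mu_{ij}\sin r$ for all $i\ne j$, then
$\cP_r$ and its interior are positively invariant under \eqref{eq:sys}.
\end{lemma}
\begin{IEEEproof}
Suppose first that the inequalities are strict. Let $\theta\in\cP_r$ with
$\theta_i-\theta_j=r$. The numbers $u_k=\theta_i-\theta_k$ and
$v_k=\theta_k-\theta_j$ are nonnegative and add up to $r$. Their sines are
therefore nonnegative, and $\sin u_k+\sin v_k\ge\sin r$ by the addition
formula. Hence
\[
\dot\theta_i-\dot\theta_j
=\omega_i-\omega_j-2a_{ij}\sin r-\sum_{k\ne i,j}(a_{ik}\sin u_k+a_{jk}\sin v_k)
\le\omega_i-\omega_j-\mu_{ij}\sin r<0,
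\]
and the boundary test applies. In general, adding $\varepsilon>0$ to every
$a_{ij}$ makes the inequalities strict. Since $\cP_r$ is closed and solutions
depend continuously on the gains, invariance persists as $\varepsilon\to0$.
Finally, the time-$t$ map is a homeomorphism of $Z$, so it sends the interior
of $\cP_r$ to an open subset of $\cP_r$.
\end{IEEEproof}

\begin{pro}\label{pro:sync}
Let $0<\delta\le\pi/2$ and suppose that
\begin{equation}\label{eq:pairwise}
|\omega_i-\omega_j|<\mu_{ij}\sin\delta\qquad\text{for all }i\ne j .
\end{equation}
Then $\cP_r$ is positively invariant for $\delta\le r\le\pi-\delta$. There are
an equilibrium $\theta^*$ with $D(\theta^*)<\delta$ and a constant $c>0$ such
that every solution of \eqref{eq:sys} starting in $\cP_{\pi-\delta}$ satisfies
\eqref{eq:rate}.
\end{pro}
\begin{IEEEproof}
Choose $\beta\in(0,\delta)$ such that \eqref{eq:pairwise} still holds with
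$\beta$ in place of $\delta$. By Lemma~\ref{lem:inv}, $\cP_r$ is positively
invariant for $\beta\le r\le\pi-\beta$. Let $\phi$ be the solution with
$\phi(0)=0$, and apply Lemma~\ref{lem:pair} with $\alpha=\pi-\delta$.
\end{IEEEproof}

The gain condition of \cite{KMH} is a special case.

\begin{lemma}\label{lem:cond}
For $0<\delta\le\pi/2$, condition \eqref{eq:KMH} implies \eqref{eq:pairwise}.
\end{lemma}
\begin{IEEEproof}
Let $S=\sum_{k<l}(2a_{kl}-(N-2)\Delta)$ and fix $i\ne j$. From \eqref{eq:KMH},
$\sin\delta\le1$ and the triangle inequality,
\[
S\sin\delta>\sum_{k<l}|\omega_k-\omega_l|
\ge|\omega_i-\omega_j|
+\sum_{k\ne i,j}\big(|\omega_i-\omega_k|+|\omega_k-\omega_j|\big)
\ge(N-1)|\omega_i-\omega_j| .
\]
It suffices to show that $S\le(N-1)\mu_{ij}$. For $N=2$ this is an equality.
For $N=3$, with third index $k$, we have
$\max(a_{ik},a_{jk})\le a_{ij}+\Delta$, so
$S\le4a_{ij}+2\min(a_{ik},a_{jk})=2\mu_{ij}$. For $N\ge4$, let
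$m=\min_{k<l}a_{kl}$. Each term of $S$ is at most $2(a_{kl}-\Delta)\le2m$,
while $\mu_{ij}\ge Nm$. Hence $S\le N(N-1)m\le(N-1)\mu_{ij}$.
\end{IEEEproof}

This proves (R3), with $\cN=\cP_r$ for any $r\in[\pi/2,\pi-\delta)$. In fact
the whole of $\cP_{\pi-\delta}$ converges, uniformly and exponentially, to one
point of $\cH$, and that point is semistable by Proposition~\ref{pro:semi}. The
separate lower bound on the nonzero gains in (R3) was not used.

\begin{remark}
Solutions in $\cP_{\pi/2}$ also converge under the non-strict condition
\eqref{eq:face}. For the gains $a_{ij}+\varepsilon$,
Proposition~\ref{pro:sync} gives an equilibrium in $\cP_{\pi/2}$. A cluster
point $\theta^*$ of these equilibria as $\varepsilon\to0$ is an equilibrium for
the original gains. The sine is strictly increasing on $[-\pi/2,\pi/2]$ and the
graph is connected. By \eqref{eq:id}, $\|\theta-\theta^*\|^2$ is therefore a
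strict Lyapunov function on the compact invariant set $\cP_{\pi/2}$.
\end{remark}

\subsection{Arbitrary connected graphs}\label{sec:cut}
If $N\ge4$ and some gain is zero, the proof of Lemma~\ref{lem:cond} gives
$S\le0$, so \eqref{eq:KMH} cannot hold. Thus (R4) does not follow from (R3). We
obtain it from Lemma~\ref{lem:pair} with another invariant set, the polytope of
vectors majorized by a given vector \cite{Rado}. Only its defining inequalities
are needed.

\begin{pro}\label{pro:cut}
Let $0<\delta\le\pi/2$ and $\gamma=\delta/(2N)$. Suppose that $\omega\in Z$
satisfies
\begin{equation}\label{eq:cut}
\sum_{i\in A}\omega_i<\sin\gamma\sum_{i\in A,\ j\notin A}a_{ij}
\end{equation}
for every nonempty proper subset $A$ of the nodes. Then there are an
equilibrium $\theta^*$ with $D(\theta^*)<\delta/2$ and a constant $c>0$ such
that every solution of \eqref{eq:sys} starting in $\cP_{\pi-\delta}$ satisfies
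\eqref{eq:rate}.
\end{pro}
\begin{IEEEproof}
Number the nodes so that $\theta_1(0)\ge\dots\ge\theta_N(0)$, and set
$y_k=\theta_k(0)+\gamma\,(\frac{N+1}2-k)$. Then $y\in Z$, and
\[
y_k-y_{k+1}\ge\gamma,\qquad y_1-y_N=D(\theta(0))+(N-1)\gamma\le\pi-\gamma .
\]
Define
\[
\cC=\Big\{z\in Z:\ \sum_{i\in A}z_i\le y_1+\dots+y_{|A|}
\ \text{ for all }A\subseteq\{1,\dots,N\}\Big\}.
\]
This set contains $\theta(0)$, because
$\sum_{l\le k}(\frac{N+1}2-l)=k(N-k)/2\ge0$.

Suppose that $z\in\cC$ gives equality for a set $A$ of size $k$. Comparing with
the constraints for $A\setminus\{i\}$ and $A\cup\{j\}$ shows that $z_i\ge y_k$
for $i\in A$ and $z_j\le y_{k+1}$ for $j\notin A$. The constraints with $k=0$
and $k=N$ are identities on $Z$, so all coordinates of every point of $\cC$ lie
in $[y_N,y_1]$. When equality holds with $0<k<N$, it follows that
$\gamma\le z_i-z_j\le\pi-\gamma$ for $i\in A$ and $j\notin A$. The couplings
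inside $A$ cancel, and \eqref{eq:cut} gives
\[
\sum_{i\in A}\big(\omega_i-g_i(z)\big)
=\sum_{i\in A}\omega_i-\sum_{i\in A,\ j\notin A}a_{ij}\sin(z_i-z_j)<0 .
\]
By the boundary test, applied to the nonempty proper sets $A$, the set $\cC$ is
positively invariant. Hence $D(\theta(t))\le D(\theta(0))+(N-1)\gamma$ for all
$t\ge0$.

This bound also applies to the solution $\phi$ with $\phi(0)=0$. We can
therefore use Lemma~\ref{lem:pair} with $\beta=(N-1)\gamma<\delta/2$ and
$\alpha=\pi-\delta+\beta$.
\end{IEEEproof}

Every cut of a connected graph has positive weight. So \eqref{eq:cut} holds
once all gains are multiplied by a large enough common factor, which proves
(R4).

\section{Example}\label{sec:ex}
The three-oscillator chain simulated in \cite{KMH} has $a_{12}=3$, $a_{13}=2$,
$a_{23}=0$ and natural frequencies $(1,2,3)$. Condition \eqref{eq:KMH} reads
$4\sin\delta>7$ and fails. On the other hand,
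$(\mu_{12},\mu_{13},\mu_{23})=(6,4,2)$, so \eqref{eq:pairwise} holds for every
$\delta\in(\pi/6,\pi/2]$. By Proposition~\ref{pro:sync}, every solution with
$D(\theta(0))<5\pi/6$ converges to the equilibrium
$(\theta_1-\theta_2,\theta_1-\theta_3)=(0,-\pi/6)$. The bound $5\pi/6$ cannot
be increased, because $(0,-5\pi/6)$ is another equilibrium.

\section{Conclusions}\label{sec:con}
For connected Kuramoto networks with symmetric nonnegative gains, the
semistability and synchronization results of \cite{KMH} follow from one
comparison between two trajectories. Applied in a small ball, it gives
semistability of the equilibria of diameter less than $\pi/2$. Applied to a
wide arc and a narrow one, it gives exponential synchronization from
$\cP_{\pi-\delta}$ under \eqref{eq:KMH}, \eqref{eq:pairwise} or \eqref{eq:cut}.
The two-stage proofs must show that the phase diameter decreases, whereas here
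it only has to stay within a fixed bound. Symmetry is used in \eqref{eq:id}, so
the argument does not cover the nonsymmetric models treated in \cite{DB,ZZ}.

\begin{thebibliography}{99}
\bibitem{Chopra}
N.~Chopra and M.~W. Spong, ``On exponential synchronization of Kuramoto
oscillators,'' \emph{IEEE Trans. Automat. Control}, vol.~54, no.~2,
pp.~353--357, 2009.

\bibitem{DB}
F.~D\"orfler and F.~Bullo, ``Synchronization and transient stability in power
networks and nonuniform Kuramoto oscillators,'' \emph{SIAM J. Control Optim.},
vol.~50, no.~3, pp.~1616--1642, 2012; arXiv:0910.5673.

\bibitem{Choi}
Y.-P. Choi, S.-Y. Ha, S.~Jung, and Y.~Kim, ``Asymptotic formation and orbital
stability of phase-locked states for the Kuramoto model,'' \emph{Physica D},
vol.~241, pp.~735--754, 2012.

\bibitem{Gushchin}
A.~Gushchin, E.~Mallada, and A.~Tang, ``Synchronization of heterogeneous
Kuramoto oscillators with arbitrary topology,'' arXiv:1410.7448, 2014.

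\bibitem{HLX}
S.-Y. Ha, Z.~Li, and X.~Xue, ``Formation of phase-locked states in a population
of locally interacting Kuramoto oscillators,'' \emph{J. Differential
Equations}, vol.~255, pp.~3053--3070, 2013.

\bibitem{ZZ}
X.~Zhang and T.~Zhu, ``Emergence of synchronization in Kuramoto model with
general digraph,'' arXiv:2107.06487, 2021.

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein, ``Nontangency-based Lyapunov tests for
convergence and stability in systems having a continuum of equilibria,''
\emph{SIAM J. Control Optim.}, vol.~42, pp.~1745--1775, 2003.

\bibitem{KMH}
V.~Krishnan, A.~D. Mahindrakar, and S.~S. Hiremath, ``Synchronization and
semistability analysis of the Kuramoto model of coupled nonlinear
oscillators,'' arXiv:1310.0598, 2013.

\bibitem{Carrillo}
J.~A. Carrillo, Y.-P. Choi, S.-Y. Ha, M.-J. Kang, and Y.~Kim, ``Contractivity
of the Wasserstein metric for the kinetic Kuramoto equation,''
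arXiv:1301.1883, 2013.

\bibitem{VT}
T.~L. Vu and K.~Turitsyn, ``Lyapunov functions family approach to transient
stability assessment,'' arXiv:1409.1889, 2014.

\bibitem{ZH}
L.~Zhu and D.~J. Hill, ``Synchronization of power systems and Kuramoto
oscillators: A regional stability framework,'' arXiv:1804.01644, 2018.

\bibitem{LS}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear
systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{Rado}
R.~Rado, ``An inequality,'' \emph{J. London Math. Soc.}, vol.~27, pp.~1--6,
1952.
\end{thebibliography}
\end{document}
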